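\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\plim}{plim}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\ET}{\mathbb{E}_T}
\newcommand{\half}{\tfrac12}

\title{\bf A SHORT PROOF OF THE LIMIT THEOREM FOR\\
QUANTILE REGRESSION COEFFICIENT FUNCTIONS\\ WITH LONGITUDINAL DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frumento, Bottai and Fern\'andez-Val proposed a penalized fixed-effects
estimator of a two-level quantile function. Their main theorem states that the
parameters of both levels are identified, and that their estimators are
asymptotically normal, at different rates, with biases of order $1/T$. We give
a short, self-contained proof, in which one expansion of the gradient of a
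convex loss yields existence, consistency, and both limit distributions. The
statement has to be amended in two ways. Three signs in the bias formulas must
be reversed, and a smoothness condition that the original proof uses, but that
does not follow from its hypotheses, must be made explicit. Counterexamples
show that the theorem fails if either amendment is omitted. The convergence
rates, the covariance matrices, and the growth conditions on the panel are
unchanged.
\end{abstract}

\noindent{\it Keywords:} Convexity, incidental parameters, integrated loss
minimization, mixed rates, orthogonal parameters.

\section{INTRODUCTION}

Quantile regression with individual effects (Koenker, 2004) is a common tool
for data in which $N$ subjects are observed $T$ times each. Frumento, Bottai
and Fern\'andez-Val (2020), hereafter FBF, specified one parametric quantile
function for the within-subject response and another for the individual
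effects, and estimated the two jointly. Their Theorem~1 gives identification
and the limit distributions of the two estimators.\footnote{All references to
FBF, including the corrections, concern the arXiv version of June 2020. We have
not compared it with the journal version.}

The original argument goes through a general theorem on M-estimators with mixed
rates. It proves consistency separately, profiles out the individual effects,
differentiates the resulting implicit functions, and rescales a block system in
two ways according to the size of $N/T$. For bounds on the remainders it refers
to earlier work, such as Hahn and Newey (2004).

Two devices are known to shorten arguments of this kind. The first is to make
the individual effects orthogonal to the common parameter (Cox and Reid, 1987;
Lancaster, 2002). We use the linear version in Fern\'andez-Val and Weidner
(2018, Section~3.3). The second is convexity, which lets a local expansion
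replace a proof of consistency (Hjort and Pollard, 1993). Fern\'andez-Val and
Weidner (2016) used it for smooth panel models, and Arellano, Higgins and
Weidner (2026) and Chiang and Wu (2026) for unpenalized fixed-effects
regression at a single quantile. These panel results do not include a second
parameter that is estimated, at a slower rate, through the penalty.

In this paper we apply the two devices to all the parameters at once. We expand
the gradient on a small product of balls and observe that it points outward on
the boundary. The estimator therefore lies inside, and the same expansion can
be solved for it. No profiling, uniform law of large numbers, or distinction
between growth regimes is needed, and every remainder is bounded by textbook
inequalities. Identification follows from the zero--one law.

We do not prove FBF's statement verbatim, because it is false. We prove it with
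corrected bias formulas, and with the smoothness condition of FBF's appendix
listed among the hypotheses.

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator.
Section~\ref{sec:inf} states the theorem and compares it with the original,
Section~\ref{sec:ex} presents the counterexamples, and Section~\ref{sec:con}
concludes. The whole proof is in Appendix~A. Appendix~B verifies the
counterexamples and is not needed for the proof.

\section{THE MODEL}\label{sec:model}

Let $x_{it}$ and $z_i$ be the level-1 and level-2 covariates, and let $b$ and
$c$ be known vectors of integrable functions on $(0,1)$. Put
$w_{it}(u)=b(u)\otimes x_{it}$ and $r_i(v)=c(v)\otimes z_i$, and write $\theta$
and $\phi$ for the vectorized coefficient matrices of FBF. The model is
\begin{equation}\label{model}
Y_{it}=Q_{it}(U_{it})+\alpha_i^0,\qquad \alpha_i^0=R_i(V_i),
\end{equation}
where $Q_{it}(u)=w_{it}(u)^\T\theta^0$ and $R_i(v)=r_i(v)^\T\phi^0$ are
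quantile functions, and $U_{it}$ and $V_i$ are uniform on $(0,1)$.

A value $(\theta,\phi)$ is \emph{admissible} if all the functions
$w_{it}(\cdot)^\T\theta$ and $r_i(\cdot)^\T\phi$ are nondecreasing. The true
value is \emph{identified} if no other admissible value gives
$(Y_{it})_{i,t\ge1}$ the same distribution conditional on the covariates. We
write $\E$ for expectation given the covariates, and
$\EN=N^{-1}\sum_{i=1}^N$ and $\ET=T^{-1}\sum_{t=1}^T$ for averages.

\section{THE ESTIMATOR}\label{sec:est}

Let $\rho_u(y)=y\{u-I(y\le0)\}$. The estimator
$(\hat\theta,\hat\phi,\hat\alpha_1,\dots,\hat\alpha_N)$ is any measurable
minimizer of
\[
L=\sum_{i=1}^N\sum_{t=1}^T\ell_{1it}(\theta,\alpha_i)
 +\sum_{i=1}^N\ell_{2i}(\phi,\alpha_i),
\]
where
\[
\ell_{1it}(\theta,\alpha)=\int_0^1\rho_u\{Y_{it}-\alpha-w_{it}(u)^\T\theta\}\,du,
\qquad
\ell_{2i}(\phi,\alpha)=\int_0^1\rho_v\{\alpha-r_i(v)^\T\phi\}\,dv .
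\]
Since $\rho_u$ is convex, $L$ is jointly convex in all its arguments.

Let $B(u)=\int_0^ub$ and $\bar B=\int_0^1B$, and define $C$ and $\bar C$ from
$c$ in the same way. Superscripts on losses denote partial derivatives.
Consider an admissible value at which the equations
$w_{it}(u)^\T\theta=Y_{it}-\alpha$ and $r_i(v)^\T\phi=\alpha$ have unique roots
$u$ and $v$. Differentiation under the integral gives
\begin{equation}\label{first}
\ell_{1it}^{\alpha}=\half-u,\quad
\ell_{1it}^{\theta}=\{\bar B-B(u)\}\otimes x_{it},\quad
\ell_{2i}^{\alpha}=v-\half,\quad
\ell_{2i}^{\phi}=\{\bar C-C(v)\}\otimes z_i .
\end{equation}
At the true values the roots are $U_{it}$ and $V_i$. From now on, $Q_{it}$,
$w_{it}$, $R_i$, $r_i$ and their derivatives are evaluated at these points
unless an argument is shown. Put
\[
f_{it}=1/Q_{it}',\qquad k_{it}=Q_{it}''f_{it}^3,\qquad
g_i=1/R_i',\qquad h_i=R_i''g_i^3 .
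\]
Then $\partial u/\partial\alpha=-f_{it}$,
$\partial u/\partial\theta=-f_{it}w_{it}$, $\partial v/\partial\alpha=g_i$ and
$\partial v/\partial\phi=-g_ir_i$. Under the assumptions below, the chain rule
gives, at the true values,
\begin{equation}\label{higher}
\begin{gathered}
\ell_{1it}^{\alpha\alpha}=f_{it},\qquad
\ell_{1it}^{\alpha\alpha\alpha}=k_{it},\\
\ell_{1it}^{\theta\theta}=f_{it}w_{it}w_{it}^\T,\qquad
\ell_{1it}^{\theta\alpha}=f_{it}w_{it},\qquad
\ell_{1it}^{\theta\alpha\alpha}=k_{it}w_{it}-f_{it}^2w_{it}',\\
\ell_{2i}^{\phi\phi}=g_ir_ir_i^\T,\qquad
\ell_{2i}^{\phi\alpha}=-g_ir_i,\qquad
\ell_{2i}^{\phi\alpha\alpha}=h_ir_i-g_i^2r_i'.
\end{gathered}
\end{equation}

\section{INFERENCE}\label{sec:inf}

We let $N,T\to\infty$. The limit distributions involve the following
quantities:
\begin{align*}
\sigma_i^2&=(\ET\E f_{it})^{-1},\qquad
m_i=\sigma_i^2\,\ET\E(f_{it}w_{it}),\\
\beta_i&=-\sigma_i^4\,\ET\E\{f_{it}(U_{it}-\half)+\sigma_i^2k_{it}/24\},\\
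\psi_{\theta it}&=\{\bar B-B(U_{it})\}\otimes x_{it}+m_i(U_{it}-\half),\qquad
\psi_{\phi i}=\{\bar C-C(V_i)\}\otimes z_i,\\
b_{\theta it}&=\{\sigma_i^2(U_{it}-\half)+\beta_i\}f_{it}w_{it}
  +\sigma_i^4(k_{it}w_{it}-f_{it}^2w_{it}')/24,\\
b_{\phi i}&=\{\sigma_i^2(V_i-\half)-\beta_i\}g_ir_i
  +\sigma_i^4(h_ir_i-g_i^2r_i')/24 .
\end{align*}

\begin{assumption}[Model and limits]\label{a1}
(i) Model \eqref{model} holds and, given the covariates, all the $U_{it}$ and
$V_i$ are independent and uniform on $(0,1)$.
(ii) The functions $b$ and $c$ have three continuous derivatives on $(0,1)$,
and $Q_{it}'>0$ and $R_i'>0$ a.s. For each $i$, $\ET\|x_{it}\|^2$ has a finite
probability limit.
(iii) The following nonrandom limits exist:
\begin{align*}
H_\theta&=\plim\EN\ET\E\{f_{it}w_{it}(w_{it}-m_i)^\T\}, &
H_\phi&=\plim\EN\E(g_ir_ir_i^\T),\\
\Omega_\theta&=\plim\EN\ET\E(\psi_{\theta it}\psi_{\theta it}^\T), &
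\Omega_\phi&=\plim\EN\E(\psi_{\phi i}\psi_{\phi i}^\T),\\
\bar b_\theta&=\plim\EN\ET\E b_{\theta it}, &
\bar b_\phi&=\plim\EN\E b_{\phi i},\\
H_{\phi\theta}&=\plim\EN\{\E(g_ir_i)m_i^\T\}.
\end{align*}
(iv) The matrices $H_\theta$ and $H_\phi$ are positive definite, and
$\max_{i\le N}\sigma_i^2=O_P(1)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
There are $\varepsilon>0$ and $\xi>8$ with the following properties. Almost
surely, within distance $\varepsilon$ of the true values, $(\theta,\phi)$ is
admissible and $\ell_{1it}$ and $\ell_{2i}$ have four continuous derivatives.
On this neighborhood, the partial derivatives of $\ell_{2i}$ of orders one to
four are bounded by a constant. The supremum $M_{it}$ of the absolute values of
those of $\ell_{1it}$ satisfies
\[
\max_{i\le N}\ET\E M_{it}=O_P(1),\qquad \EN\ET\E M_{it}^\xi=O_P(1).
\]
\end{assumption}

Assumption~\ref{a1} is the part of FBF's Assumption~1 that we need, apart from
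two of the signs listed below and one convention. FBF define $\sigma_i^2$ and
$\beta_i$ as limits in $T$, and state their bounds for such limits. We use the
finite-$T$ averages, which amounts to reading those limits as uniform in $i$.
Their normalization of the individual effects and their separate rank
conditions on the covariates and the bases are not used.

Assumption~\ref{a2} is FBF's Assumption~2(ii), read in the same way, with the
$\xi$th moment bounded only on average over $i$. Admissibility near the truth
is implicit in their closed-form expression for the loss. Their proof relies on
this smoothness condition and asserts that it follows from their Assumption~1.
Section~\ref{sec:unif} shows that it does not.

\begin{theorem}\label{thm}
(i) Under Assumption~\ref{a1}, $\theta^0$ and $\phi^0$ are identified.
Suppose that Assumption~\ref{a2} also holds and that $N=O(T^2)$. Then $L$ has a
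minimizer with probability tending to one, and:

\noindent(ii) if $N=O(T)$,
\[
\sqrt{NT}\Big(\hat\theta-\theta^0+\frac{H_\theta^{-1}\bar b_\theta}{T}\Big)
\to_d H_\theta^{-1}\mathrm N(0,\Omega_\theta);
\]
(iii) in the whole range $N=O(T^2)$,
\[
\sqrt N\Big(\hat\phi-\phi^0+
\frac{H_\phi^{-1}(\bar b_\phi-H_{\phi\theta}H_\theta^{-1}\bar b_\theta)}{T}\Big)
\to_d H_\phi^{-1}\mathrm N(0,\Omega_\phi).
\]
\end{theorem}

Three terms have the opposite sign in FBF: $f_{it}(U_{it}-\half)$ in $\beta_i$,
$k_{it}w_{it}$ in $b_{\theta it}$, and
$H_{\phi\theta}H_\theta^{-1}\bar b_\theta$ in (iii). In every other respect the
conclusions are theirs. In particular, the two versions of (ii) agree when
$N/T\to0$, and those of (iii) agree when $N/T^2\to0$.

\section{TWO COUNTEREXAMPLES}\label{sec:ex}

In both examples $x_{it}=z_i=1$, and every part of FBF's Assumption~1 holds.
Nothing depends on $i$ or $t$, so the finite-$T$ convention plays no role. Let
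$\zeta$ be the standard normal quantile function.

\subsection{A normal model}\label{sec:norm}

Take $b=1+\zeta$, $\theta^0=1$, $c=(1,\zeta)^\T$ and $\phi^0=(0,1)^\T$.
Assumption~\ref{a2} holds, and
\[
H_\theta^{-1}\bar b_\theta=2/\sqrt3-\pi/6\approx0.63,
\]
whereas FBF's formula gives $2/\sqrt3-\pi/2\approx-0.42$. The within-subject
scale is thus underestimated, while the original formula predicts that it is
overestimated. By Theorem~\ref{thm}, with FBF's centering the statistic in (ii)
has a limit with mean $-\pi/3$ when $N=T$. The first coordinate of the
statistic in (iii) has a limit with mean $4/\sqrt3-2\pi/3\ne0$ when $N=T^2$.
Both of the original limit statements therefore fail.

\subsection{Uniform individual effects}\label{sec:unif}

Take $b=\zeta$, $c(v)=v-\half$, $\theta^0=\phi^0=1$ and $N=T^2$. Here
$m_i=\beta_i=0$ with either choice of signs, so the two versions of (iii)
coincide. Both are false. The second derivative of $\ell_{2i}$ jumps at the ends
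of the support of the individual effects, and the subjects near these ends
produce a further bias of order $1/T$. Hence Assumption~\ref{a2} cannot simply
be deleted.

\section{CONCLUSIONS}\label{sec:con}

In orthogonal coordinates, the three sets of estimating equations can be solved
one after another. Convexity allows each block of parameters its own radius, so
the different rates require no separate theory. Analytical bias corrections
built on FBF's formulas should use the signs of Section~\ref{sec:inf}. When a
density jumps at the end of its support, the bias may contain boundary terms,
which we have not derived in general.

\section*{Appendix A - Proof of Theorem 1}

\paragraph{Part 1: Identification.}
Fix $i$, choose a subsequence $T_n$ along which $\ET\|x_{it}\|^2$ converges
a.s., and condition on the covariates. For a real sequence $y=(y_t)$, let
\[
A(y)=\inf\big\{a:\ \liminf_n T_n^{-1}\#\{t\le T_n:y_t\le a\}\ge\half\big\}.
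\]
Changing finitely many $y_t$ does not affect $A(y)$, and adding a constant to
all of them adds it to $A(y)$.

Generate the data from an admissible $(\theta,\phi)$, with errors
$\epsilon_t=w_{it}(U_{it})^\T\theta$. For $a$ large enough, the proportion of
$t\le T_n$ with $|\epsilon_t|>a$ is eventually below $1/4$, by Markov's
inequality for the $\|x_{it}\|$ and the strong law for the $U_{it}$. Thus
$A(\epsilon)$ is finite, and by Kolmogorov's zero--one law it is a.s.\ equal to
a constant $\lambda_i(\theta)$. With $Y_i=(Y_{it})_{t\ge1}$, it follows that
\[
A(Y_i)=r_i(V_i)^\T\phi+\lambda_i(\theta),\qquad
Y_{it}-A(Y_i)=w_{it}(U_{it})^\T\theta-\lambda_i(\theta).
\]
Suppose that $(\theta,\phi)$ and $(\theta^0,\phi^0)$ give the data the same
distribution. Comparing the quantile functions of these two variables, we get
\[
w_{it}(u)^\T(\theta-\theta^0)=\mu_i,\qquad r_i(v)^\T(\phi-\phi^0)=-\mu_i
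\]
for all $i,t,u,v$, where $\mu_i=\lambda_i(\theta)-\lambda_i(\theta^0)$. Then
$m_i^\T(\theta-\theta^0)=\mu_i$, so $H_\theta(\theta-\theta^0)=0$ and
$\theta=\theta^0$. Hence $\mu_i=0$, so $H_\phi(\phi-\phi^0)=0$ and
$\phi=\phi^0$.

\paragraph{Part 2: Expansion and consistency.}
We may treat the covariates as a nonrandom array for which the limits and
bounds in the assumptions hold in the ordinary sense. Indeed, with probability
arbitrarily close to one, the $O_P(1)$ quantities are below a fixed constant
and the averages are within a fixed null sequence of their limits. The argument
below applies to every sequence of such designs, and so holds uniformly over
them.

Put $\tau=T^{-1/2}\log T$ and $\kappa=T^{2/\xi-1/2}$. Since $\xi>8$ and
$N=O(T^2)$,
\begin{equation}\label{rates}
\tau=o(\kappa),\qquad \kappa^2\tau=o(1/T),\qquad \tau=o(N^{-1/5}).
\end{equation}
By \eqref{higher} and the assumptions, $\sigma_i^2$, $\sigma_i^{-2}$ and $m_i$
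are uniformly bounded. We use the affine coordinates
\[
\delta=\theta-\theta^0,\qquad \eta=\phi-\phi^0,\qquad
a_i=\alpha_i-\alpha_i^0+m_i^\T\delta,
\]
in which $L$ is still convex, and work on the set
\[
S=\{\|\delta\|\le\tau,\ \ \|\eta\|\le N^{-1/5},\ \ \max\nolimits_i|a_i|\le\tau\}.
\]
\emph{All order symbols below are uniform over $i\le N$ and over $S$.}

The function
$\Lambda_i(\delta,a)=\ET\,\ell_{1it}(\theta^0+\delta,\alpha_i^0+a-m_i^\T\delta)$
is random only through $U_{i1},\dots,U_{iT}$. By \eqref{first} and
\eqref{higher}, its derivatives at the origin satisfy
\[
\Lambda_i^{a}=-e_i/\sigma_i^2,\quad
\Lambda_i^{\delta}=\ET\psi_{\theta it},\quad
\Lambda_i^{aa}=\sigma_i^{-2}+D_i,\quad
\Lambda_i^{\delta a}=G_i,\quad
\EN\E\Lambda_i^{\delta\delta}\to H_\theta,
\]
where
\[
e_i=\sigma_i^2\,\ET(U_{it}-\half),\qquad D_i=\ET(f_{it}-\E f_{it}),\qquad
G_i=\ET f_{it}(w_{it}-m_i).
\]
These three variables have mean zero, the last by the choice of $m_i$. So do
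$\psi_{\theta it}$ and $\psi_{\phi i}$. We also write
\[
J_i=\E\Lambda_i^{aaa}=\ET\E k_{it},\qquad
K_i=\E\Lambda_i^{\delta aa}=\ET\E\{k_{it}(w_{it}-m_i)-f_{it}^2w_{it}'\}.
\]

Let $X_i$ be $\ET M_{it}$, or a derivative of $\Lambda_i$ of order one to three
at the origin. It is an average of $T$ independent terms bounded by a multiple
of $M_{it}$. The Marcinkiewicz--Zygmund inequality,
$\E|\ET Z_t|^\xi\le C_\xi T^{-\xi/2}\,\ET\E|Z_t|^\xi$ for independent centered
$Z_t$, and a union bound give
\begin{equation}\label{mom}
\EN\E\|X_i-\E X_i\|^\xi=O(T^{-\xi/2}),\qquad
X_i-\E X_i=O_P(N^{1/\xi}T^{-1/2})=O_P(\kappa).
\end{equation}
Hoeffding's inequality, $\Pr\{|\ET(U_{it}-\half)|>s\}\le2\exp(-2Ts^2)$,
similarly gives $e_i=o_P(\tau)$.

By \eqref{mom}, on $S$ the derivatives of $\Lambda_i$ of orders one to four are
$O_P(1)$, and its Hessian is within $O_P(\kappa)$ of the expected Hessian at
the origin. We expand the gradient of $L$ to second order in $a_i$ at
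$(\delta,\eta)=0$, and then to first order in $(\delta,\eta)$. With
$\nu=\|\delta\|+1/T$,
\begin{align}
\frac1T\frac{\partial L}{\partial a_i}
 &=\frac{a_i-e_i}{\sigma_i^2}+D_ia_i+\half J_ia_i^2+\frac{V_i-\half}{T}
   +o_P(\nu),\label{ga}\\
\frac1{NT}\frac{\partial L}{\partial\delta}
 &=H_\theta\delta+\EN\big(\ET\psi_{\theta it}+G_ia_i+\half K_ia_i^2\big)
   +o_P(\nu),\label{gd}\\
\frac1N\frac{\partial L}{\partial\eta}
 &=H_\phi\eta+H_{\phi\theta}\delta
   +\EN\big(\psi_{\phi i}-g_ir_ia_i+\half\ell_{2i}^{\phi\alpha\alpha}a_i^2\big)
   +o_P(\|\eta\|+\nu).\label{ge}
\end{align}
The error of the expansion in $a_i$ is $O_P(\kappa\tau^2+\tau^3)=o_P(1/T)$, by
\eqref{rates}. The penalty enters \eqref{ga} through
$\ell_{2i}^\alpha=V_i-\half+o(1)$. Its contribution to \eqref{gd} is
$-T^{-1}\EN m_i\{V_i-\half+o(1)\}=o_P(1/T)$. For this bound, and for the two
matrices in \eqref{ge}, we applied Chebyshev's inequality to averages of
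independent bounded variables.

Since $\EN\ET\psi_{\theta it}=O_P\{(NT)^{-1/2}\}$ and
$\EN\psi_{\phi i}=O_P(N^{-1/2})$, the three right-hand sides equal
\[
a_i/\sigma_i^2+o_P(\tau),\qquad H_\theta\delta+o_P(\tau),\qquad
H_\phi\eta+o_P(N^{-1/5}).
\]
At a boundary point of $S$, one of the blocks $a_i$, $\delta$, $\eta$ has the
largest norm allowed. With probability tending to one, at all such points, the
inner product of that block with its gradient is positive, so shrinking the
block decreases $L$. The minimizers of $L$ on the compact set $S$ are then
interior, and by convexity they are global minimizers. There are no others,
because a segment from one of them to a minimizer outside $S$ would contain a
minimizer on the boundary. Thus the estimator exists, lies in $S$, and makes
\eqref{ga}--\eqref{ge} vanish.

\paragraph{Part 3: Asymptotic distribution.}
We now evaluate $\nu$ at the estimator. By \eqref{ga},
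$\hat a_i-e_i=O_P(\kappa\tau)+o_P(\nu)$. Since $D_i$, $G_i$ and $\hat a_i+e_i$
are $O_P(\kappa)$, \eqref{rates} shows that replacing $\hat a_i$ by $e_i$ in
$D_i\hat a_i$, $G_i\hat a_i$ and $\hat a_i^2$ costs $o_P(\nu)$. Hence
\eqref{ga} becomes
\[
\hat a_i=e_i+\frac{\tilde\beta_i-\sigma_i^2(V_i-\half)}{T}+o_P(\nu),\qquad
\tilde\beta_i=-T\sigma_i^2(D_ie_i+\half J_ie_i^2),
\]
and \eqref{gd} and \eqref{ge} become
\begin{align}
0&=H_\theta\hat\delta+\EN\ET\psi_{\theta it}+\EN\tilde b_{\theta i}/T+o_P(\nu),
   \label{sd}\\
0&=H_\phi\hat\eta+H_{\phi\theta}\hat\delta+\EN(\psi_{\phi i}-g_ir_ie_i)
   +\EN\tilde b_{\phi i}/T+o_P(\|\hat\eta\|+\nu),\label{se}
\end{align}
where
\[
\tilde b_{\theta i}=T(G_ie_i+\half K_ie_i^2),\qquad
\tilde b_{\phi i}=\{\sigma_i^2(V_i-\half)-\tilde\beta_i\}g_ir_i
 +\half Te_i^2\,\ell_{2i}^{\phi\alpha\alpha}.
\]

Independence over $t$ gives $T\E e_i^2=\sigma_i^4/12$ and
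\begin{align*}
T\E(D_ie_i)&=\sigma_i^2\,\ET\E\{f_{it}(U_{it}-\half)\},\\
T\E(G_ie_i)&=\sigma_i^2\,\ET\E\{f_{it}(w_{it}-m_i)(U_{it}-\half)\}.
\end{align*}
Therefore $\E\tilde\beta_i=\beta_i$. In $\E\tilde b_{\theta i}$, the terms
containing $m_i$ add up to
$\beta_im_i/\sigma_i^2=\beta_i\ET\E(f_{it}w_{it})$, so
$\E\tilde b_{\theta i}=\ET\E b_{\theta it}$. Since $V_i$ is independent of
$(e_i,\tilde\beta_i)$, we also have $\E\tilde b_{\phi i}=\E b_{\phi i}$ and
$\EN g_ir_ie_i=O_P\{(NT)^{-1/2}\}$.

The pairs $(\tilde b_{\theta i},\tilde b_{\phi i})$ are independent over $i$.
Their second moments are bounded on average, by \eqref{mom} and the
Cauchy--Schwarz inequality. Chebyshev's inequality gives
$\EN\tilde b_{\theta i}\to_P\bar b_\theta$ and
$\EN\tilde b_{\phi i}\to_P\bar b_\phi$. As $H_\theta$ and $H_\phi$ are
invertible, the terms $o_P(\|\hat\delta\|)$ and $o_P(\|\hat\eta\|)$ can be
absorbed, and solving first \eqref{sd} and then \eqref{se} yields
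\begin{align*}
\hat\delta&=-H_\theta^{-1}\Big(\EN\ET\psi_{\theta it}+\frac{\bar b_\theta}{T}\Big)
  +o_P\Big(\frac1{\sqrt{NT}}+\frac1T\Big),\\
\hat\eta&=-H_\phi^{-1}\Big(\EN\psi_{\phi i}
  +\frac{\bar b_\phi-H_{\phi\theta}H_\theta^{-1}\bar b_\theta}{T}\Big)
  +o_P\Big(\frac1{\sqrt N}+\frac1T\Big).
\end{align*}
The first remainder is $o_P\{(NT)^{-1/2}\}$ if $N=O(T)$, and the second is
$o_P(N^{-1/2})$ because $N=O(T^2)$. Each of the arrays $\psi_{\theta it}$ and
$\psi_{\phi i}$ consists of independent centered vectors whose fourth moments
are bounded on average. Their average covariances tend to $\Omega_\theta$ and
$\Omega_\phi$. Lyapunov's central limit theorem gives (ii) and (iii).
\hfill\rule{0.5em}{0.5em}

\section*{Appendix B - Verification of the counterexamples}

Let $n$ and $\Phi$ be the standard normal density and distribution function.
For a standard normal $Z$,
\[
\E n(Z)=\frac1{2\sqrt\pi},\qquad \E Z^2n(Z)=\frac1{4\sqrt\pi},\qquad
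\E Zn(Z)\{\Phi(Z)-\half\}=\half\int n^3=\frac1{4\pi\sqrt3}.
\]
In both examples, with $Z=\zeta(U_{it})$, we have $f_{it}=n(Z)$,
$k_{it}=Zn(Z)$ and $f_{it}^2w_{it}'=n(Z)$. Hence $\sigma_i^2=2\sqrt\pi$, and
both terms of $\beta_i$ vanish by symmetry.

\subsection*{B1. The normal model}

Both losses have the form $s\,p(y/s)$, where $y$ is affine in the parameters,
$s$ is $\theta$ or $\phi_2$, and
$p(y)=y\{\Phi(y)-\half\}+n(y)-1/(2\sqrt\pi)$. Their derivatives of orders one
to four are bounded for $s\ge\half$, so Assumption~\ref{a2} holds. Since
$w_{it}=1+Z$, we get $m_i=1$, $H_\theta=1/(4\sqrt\pi)$ and
\[
\bar b_\theta=\frac{2\sqrt\pi}{4\pi\sqrt3}
 +\frac\pi6\Big(\pm\frac1{4\sqrt\pi}-\frac1{2\sqrt\pi}\Big),
\]
with the upper sign in Theorem~\ref{thm} and the lower sign in FBF. Moreover,
$H_\phi$ is diagonal, $H_\phi^{-1}H_{\phi\theta}=(1,0)^\T$, and the first
coordinate of $\bar b_\phi$ is zero by symmetry. The first coordinate of the
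centering term in (iii) is therefore $-(2/\sqrt3-\pi/6)/T$ in
Theorem~\ref{thm} and $(2/\sqrt3-\pi/2)/T$ in FBF. Taking differences gives the
means stated in Section~\ref{sec:norm}.

\subsection*{B2. The uniform model}

Here $m_i=0$ and $H_\phi=1/12$. For $\phi>0$ and $y=\alpha/\phi$, the loss
$\ell_{2i}$ is continuously differentiable, with
\[
\ell_{2i}^\alpha=\max\{-\half,\min(y,\half)\},\qquad
\ell_{2i}^\phi=\big(\tfrac1{24}-\half y^2\big)+q(y),\qquad
q(y)=\half\max(y^2-\tfrac14,0).
\]
The term in parentheses is smooth and has the derivatives listed in
\eqref{higher}. Thus \eqref{ga} and \eqref{gd} hold as before, and \eqref{ge}
holds with the additional term $W=\EN q(y_i)$, where
$y_i=(\alpha_i^0+a_i)/(1+\eta)$. On $S$ we have $y_i-\alpha_i^0=O(N^{-1/5})$.
Only a fraction $O_P(N^{-1/5})$ of the $q(y_i)$ can then be nonzero, and each
is $O(N^{-1/5})$. So $W=o_P(N^{-1/5})$, the estimator still lies in $S$,
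\eqref{sd} holds, and \eqref{se} holds with $W$ added.

Suppose that (iii) were true. Then $\hat\eta$ and $\hat\delta$ would be
$O_P(1/T)$, and at the estimator $y_i=\alpha_i^0+e_i+O_P(\kappa\tau)$. With
probability tending to one, $q(y_i)$ and $q(\alpha_i^0+e_i)$ vanish for all $i$
except those with $\alpha_i^0$ within $\tau$ of $\pm\half$. Hence
\[
W=\EN q(\alpha_i^0+e_i)+O_P(\kappa\tau^2)=\EN q(\alpha_i^0+e_i)+o_P(1/T).
\]
Given $e_i$, integration over the uniform variable $\alpha_i^0$ shows that
$q(\alpha_i^0+e_i)$ has mean $e_i^2/4+O(|e_i|^3)$ and second moment
$O(|e_i|^3)$. By Chebyshev's inequality, $TW\to_P\sigma_i^4/48=\pi/12$.
Equation \eqref{se}, with $W$ added, now gives the statistic in (iii) a normal
limit with mean $-H_\phi^{-1}\pi/12=-\pi$. This contradicts (iii).

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arellano, M., Higgins, A., and Weidner, M. (2026). Quantile methods in
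large panels with fixed effects. arXiv:2610.38665.
\item Chiang, H. D., and Wu, W. B. (2026). Bias correction and inference for
panel quantile regression. arXiv:2610.36443.
\item Cox, D. R., and Reid, N. (1987). Parameter orthogonality and approximate
conditional inference. \emph{Journal of the Royal Statistical Society, Series
B}, 49, 1--39.
\item Fern\'andez-Val, I., and Weidner, M. (2016). Individual and time effects
in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics},
192, 291--312.
\item Fern\'andez-Val, I., and Weidner, M. (2018). Fixed effect estimation of
large $T$ panel data models. arXiv:1709.08980.
\item Frumento, P., Bottai, M., and Fern\'andez-Val, I. (2020). Parametric
modeling of quantile regression coefficient functions with longitudinal data.
arXiv:2006.00160. Journal version: \emph{Journal of the American Statistical
Association}, 116 (2021), 783--797.
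\item Hahn, J., and Newey, W. (2004). Jackknife and analytical bias reduction
for nonlinear panel models. \emph{Econometrica}, 72, 1295--1319.
\item Hjort, N. L., and Pollard, D. (1993). Asymptotics for minimisers of
convex processes. Statistical Research Report, University of Oslo.
\item Koenker, R. (2004). Quantile regression for longitudinal data.
\emph{Journal of Multivariate Analysis}, 91, 74--89.
\item Lancaster, T. (2002). Orthogonal parameters and panel data. \emph{Review
of Economic Studies}, 69, 647--666.
\end{list}

\end{document}
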